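# Non-perturbative bounds on the distribution of plane-wave transmission through an absorbing disordered waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** The plane-wave transmittance $T_n$ is studied in the isotropic random-matrix model of an $N$-mode waveguide with uniform absorption and broken time-reversal symmetry. For every $N$, length $L$, and absorption strength, its distribution is bounded from above and below in terms of one scalar diffusion process. In the thick-waveguide limit the bounds determine the bright tail: $NT_n$ exceeds a large value $y$ with probability $\exp[-y-cy^{2/3}+O(y^{1/3}\ln y)]$. Here $c=3L\xi^{1/3}(2\xi_a)^{-4/3}$, with $\xi$ the localization length and $\xi_a$ the absorption length. The decay rate of the lossless waveguide thus survives at any fixed $\xi/\xi_a$, while its power-law prefactor is destroyed by arbitrarily weak absorption. In the same limit we obtain the tails of the speckle intensity and of the largest transmission eigenvalue, and the large-deviation function of $T_n$ in the diffusive regime for all $L/\xi_a$.

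PACS numbers: 42.25.Bs, 42.25.Dd, 72.15.Rn

---

The theory of transmission distributions in random waveguides began with the single-mode solution of Gertsenshtein and Vasil'ev [1]. With $N$ modes and transmission matrix $t$, a plane wave incident in mode $n$ gives a speckle intensity and a total transmitted intensity,

$$
T_{mn}=|t_{mn}|^2,\qquad T_n=\sum_{m=1}^N|t_{mn}|^2 . \tag{1}
$$

We normalize these as $\mathcal T_{mn}=N^2T_{mn}$ and $\mathcal T_n=NT_n$. For $N\gg1$ and no absorption, their distributions depend only on the ratio of the length $L$ to the localization length $\xi=Nl$, where $l$ is the mean free path. Nieuwenhuizen and Van Rossum [2] and Kogan and Kaveh [3] found them for $L\ll\xi$. Van Langen, Brouwer, and Beenakker [4] found them for all $L/\xi$ when time-reversal symmetry is broken, and obtained the tails

$$
P(\mathcal T_n)\propto \mathcal T_n^{-1}e^{-\mathcal T_n},\qquad 
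P(\mathcal T_{mn})\propto \mathcal T_{mn}^{-3/4}e^{-2\sqrt{\mathcal T_{mn}}} . \tag{2}
$$

They named absorption as the obstacle to observing the non-perturbative regime.

Absorption is indeed strong in the microwave experiments [5], and much less is known about its effect. A ballistic absorption length $l_a$ introduces the scale $\xi_a=(ll_a/2)^{1/2}$. Closed Fokker-Planck equations exist for $N=1$ [6] and for the reflection eigenvalues [7]. For $N>1$, however, the transmission eigenvalues are coupled to the eigenvectors [8]. The closest earlier work is that of Brouwer [9], who assumed $\xi_a\ll\xi$. He computed low moments for general $L/\xi_a$ and complete distributions for $L\gg\xi_a$. For $\xi_a\ll L\ll\xi$ his density of transmission eigenvalues ends at $\tau_{\max}=e(L/\xi_a)e^{-L/\xi_a}$, which would suggest a tail $\exp(-\mathcal T_n/\tau_{\max})$. The eigenvalue density with absorption has more recently been studied by a saddle-point method [10].

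This paper determines how far the results of Ref. [4] extend to absorbing waveguides. We prove a lower bound on the tails which shows that the exponentials in Eq. (2) persist at any fixed $\xi/\xi_a$. A matching upper bound shows that the prefactors fail as soon as $\xi_a$ is finite. Both follow from an exact identity, valid for all $N$, $L$, and $l_a$, which also extends the distribution of Refs. [2,3] to arbitrary $L/\xi_a$.

As in Ref. [4], we assume weak disorder, a quasi-one-dimensional geometry, and broken time-reversal symmetry. The idea of seeking closed equations for averaged determinants comes from the lossless theory [11]. Exponential functionals of Brownian motion are familiar from one-dimensional disordered systems [12], and our trial paths are in the spirit of the optimal-fluctuation method [13].

We use the isotropic model of Refs. [8,9], with parameters

$$
x=L/\xi,\qquad \epsilon=\xi/l_a,\qquad \kappa=2\epsilon N=(\xi/\xi_a)^2 . \tag{3}
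$$

When thin slices are added at the output end, the reflection matrix $r$ at that end and the transmission matrix obey the Itô equations

$$
dr=dW-r\,dW^\dagger r-(N+\epsilon)r\,dx,\qquad 
dt=-r\,dW^\dagger t-\tfrac12(N+\epsilon)t\,dx, \tag{4}
$$

starting from $r=0$, $t=1$. The entries of $W$ are independent complex Brownian motions with $|dW_{ij}|^2=dx$. The observed transmission matrix is $utv$, where $u$ and $v$ are independent of each other and of $W$, and uniform in the unitary group. Thus $T_n=|\psi|^2$, where $\psi$ is $t$ applied to a random unit vector. We take this as the definition of the ensemble and denote its average by $\langle\cdots\rangle$.

Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $tt^\dagger$, and define $h_q$ by $\prod_k(1-s\tau_k)^{-1}=\sum_qh_qs^q$. The average over $v$ alone gives [3]

$$
\langle T_n^q\rangle_v=\binom{N+q-1}{q}^{-1}h_q . \tag{5}
$$

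Write $R=rr^\dagger$, $A=1-R$, $G={\rm tr}\,A$, and $dX=r\,dW^\dagger$. For any matrix $Y$ the Itô rules are

$$
dX\,Y\,dX^\dagger=R\,{\rm tr}\,Y\,dx,\qquad {\rm tr}(Y dX)\,{\rm tr}(Y dX^\dagger)={\rm tr}(Y^2R)\,dx,
$$

while products of two factors $dX$ vanish. Equation (4) gives

$$
dA=-dX\,A-A\,dX^\dagger+[(G+2\epsilon)R-NA]\,dx . \tag{6}
$$

In terms of the invertible matrix $U=e^{\epsilon x/2}t$, the solution satisfies $A=U[1+2\epsilon\int_0^x U^{-1}R(U^\dagger)^{-1}dz]U^\dagger$. Hence $0<tt^\dagger\le A\le1$, and Eq. (4) does not explode. The trace of Eq. (6) is

$$
dG=(\kappa-2\epsilon G-G^2)\,dx+dM,\qquad (dM)^2=2\,{\rm tr}[A^2(1-A)]\,dx\le\tfrac12G\,dx, \tag{7}
$$

with $M$ a martingale.

Our first result is that the distribution of $T_n$ reduces to a scalar problem if each sample is given the weight $Z=\exp\int_0^xG\,dz$. Let $B$ be a real Brownian motion, and let $p\ge0$ solve

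$$
dp=(\kappa-2\epsilon p-p^2)\,dx+\sqrt{2p(p+2\epsilon)}\,dB . \tag{8}
$$

The initial value is independent of $B$, with density $p^{N-1}e^{-p}/(N-1)!$. The solution is unique by the Yamada-Watanabe theorem [14]. It has moments of all orders, because the drift is at most $\kappa$ and the noise grows linearly. We write $\mathsf E$ for the average over this process and set $S=\int_0^xp\,dz$. Then, *for all $N\ge1$, $x>0$, $\epsilon\ge0$, and every measurable function $\varphi\ge0$,*

$$
\langle Z\,\varphi(T_n)\rangle=\mathsf E\!\left[e^{S}\,\varphi\!\left(e^{-S-\epsilon x}\right)\right]. \tag{9}
$$

To prove this we consider $D=1/\det(1+C)$, where $C=sA+\sigma\psi\psi^\dagger$ and $s,\sigma\ge0$. From Eqs. (4) and (6),

$$
dC=-dX\,C-C\,dX^\dagger+[({\rm tr}\,C+2\epsilon s)R-NC-\epsilon\sigma\psi\psi^\dagger]\,dx .
$$

Put $K=(1+C)^{-1}$ and $H=1-K$. Itô's formula reads

$$
dD/D=-{\rm tr}(K\,dC)+\tfrac12{\rm tr}(K\,dC\,K\,dC)+\tfrac12[{\rm tr}(K\,dC)]^2 .
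$$

The last two terms equal ${\rm tr}(KR)\,{\rm tr}(C-H)\,dx$ and ${\rm tr}(H^2R)\,dx$. The drift of $dD/D$ is therefore

$$
{\rm tr}\,H\,[N-{\rm tr}(KR)]+{\rm tr}(H^2R)-2\epsilon s\,{\rm tr}(KR)+\epsilon\sigma\,\psi^\dagger K\psi . \tag{10}
$$

Since $R=1-A$ and $H^2=1-K-HK$, we may substitute

$$
\begin{aligned}
{\rm tr}(KR)&=N-{\rm tr}\,H-{\rm tr}(KA),\\
{\rm tr}(H^2R)&={\rm tr}\,H^2+{\rm tr}(KA)+{\rm tr}(HKA)-G .
\end{aligned}
$$

The term $-G$ is cancelled by the weight $Z$. The other traces combine into derivatives of $D$. With $\theta=s\partial_s+\sigma\partial_\sigma$,

$$
\begin{aligned}
\theta D&=-D\,{\rm tr}\,H, & \theta(\theta-1)D&=D\,[({\rm tr}\,H)^2+{\rm tr}\,H^2],\\
\partial_sD&=-D\,{\rm tr}(KA), & \theta\partial_sD&=D\,[{\rm tr}\,H\,{\rm tr}(KA)+{\rm tr}(HKA)] .
\end{aligned}
$$

All stochastic integrands are bounded, so that

$$
\partial_x\langle ZD\rangle=\left[\theta(\theta-1)+(\theta-1)\partial_s-\kappa s-2\epsilon s(\theta+\partial_s)-\epsilon\sigma\partial_\sigma\right]\langle ZD\rangle . \tag{11}
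$$

Equation (11) does not mix different powers of $\sigma$. The coefficient of $(-\sigma)^q$ in $D$ is

$$
D_q=\frac{[\psi^\dagger(1+sA)^{-1}\psi]^q}{\det(1+sA)} .
$$

For $F_q=(1+s)^q\langle ZD_q\rangle$ we obtain

$$
\partial_xF_q=\mathcal BF_q,\qquad 
\mathcal B=s(1+s)\partial_s^2+[q-1-2\epsilon s(1+s)]\partial_s-\kappa s-\epsilon q, \tag{12}
$$

with $F_q=(1+s)^{-N}$ at $x=0$. Because $\psi\psi^\dagger\le A\le(1+sA)/(1+s)$, we have $0\le F_q\le e^{Nx}$. By Itô's formula, $e^{-\epsilon qx}\,\mathsf E\,e^{-sp(x)-(q-1)S}$ solves the same equation with the same initial value.

For $q\ge1$ these two bounded solutions coincide. Indeed, subtract from their difference the function $\delta e^{qx}(1+s)$, with $\delta>0$, on which $\partial_x-\mathcal B$ is strictly positive. The result $\Psi$ satisfies $\partial_x\Psi<\mathcal B\Psi$, and it is negative at $x=0$ and for large $s$. At a first zero it would have $\partial_x\Psi\ge0$ and $\mathcal B\Psi\le0$, a contradiction. (This includes a zero at $s=0$, where only $(q-1)\partial_s\Psi\le0$ remains.) Now let $\delta\to0$ and exchange the two solutions.

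Setting $s=0$ gives Eq. (9) for $\varphi(T)=T^q$, $q=1,2,\ldots$. A finite measure on $[0,1]$ is determined by its moments. Applying this to the two distributions multiplied by $T$, and using $T_n>0$, proves Eq. (9).

The weight can be removed at a controlled cost, because it fluctuates little. Define $\Omega=Z/\langle Z\rangle$ and $\langle\cdots\rangle_*=\langle\Omega\cdots\rangle$. *For all $N$, $x$, $\epsilon$, and every random variable $0\le\varphi\le1$ with nonzero mean,*

$$
\left|\sqrt{-\ln\langle\varphi\rangle}-\sqrt{-\ln\langle\varphi\rangle_*}\right|\le\sqrt{V/2},\qquad 
|\langle\varphi\rangle-\langle\varphi\rangle_*|\le\tfrac12\sqrt V, \tag{13}
$$

*where*

$$
V=\frac{\ln\cosh(x\sqrt\kappa)}{8\kappa}\le\min\left(\frac{L^2}{16\xi^2},\frac{L\xi_a}{8\xi^2}\right). \tag{14}
$$

For $\kappa=0$ one takes $V=x^2/16$. The first inequality in Eq. (13) controls events of arbitrarily small probability. The second shows that Eq. (9) gives the unweighted distribution with a small error when $L\ll\xi$. For $\xi_a\ll\xi$ it does so up to $L\ll\xi^2/\xi_a$, far into the localized regime.

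For the proof, let $f(z)$ and $g(z)$ solve $f'=2\epsilon f-g$ and $g'=-\kappa f$, with $f(x)=0$ and $g(x)=1$. Both are positive for $z<x$. Their ratio obeys $-(f/g)'\le1-\kappa(f/g)^2$, so that $f/g\le\kappa^{-1/2}\tanh[\sqrt\kappa\,(x-z)]$.

By Eq. (7) the process $Z(fG+g)$ has no drift. It starts at a non-random value and ends at $Z$. Hence $\Omega=\exp(\mathcal M-\frac12[\mathcal M])$, where $d\mathcal M=f\,dM/(fG+g)$ has quadratic variation

$$
[\mathcal M]\le\int_0^x\frac{f^2G}{2(fG+g)^2}\,dz\le\int_0^x\frac{f}{8g}\,dz\le V .
$$

Since $\exp(m\mathcal M-\frac12m^2[\mathcal M])$ has mean one,

$$
\langle\Omega^m\rangle\le e^{m(m-1)V/2}\qquad(m\ge1\ \text{ or }\ m\le0). \tag{15}
$$

Write $\langle\varphi\rangle=e^{-a^2}$ and $d=\sqrt{V/2}$. For $m\ge1$, Hölder's inequality gives $\langle\varphi\rangle_*\le\langle\varphi\rangle^{1-1/m}e^{(m-1)d^2}$. If $a>d$, the choice $m=a/d$ yields $\langle\varphi\rangle_*\le e^{-(a-d)^2}$. The two averages may be interchanged in this argument, because $\langle\Omega^{-m}\rangle_*=\langle\Omega^{1-m}\rangle$ obeys the same bound. This proves the first inequality in Eq. (13). The second is Pinsker's inequality, $2|\langle\varphi\rangle-\langle\varphi\rangle_*|^2\le\langle-\ln\Omega\rangle\le V/2$.

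We now take the thick-waveguide limit, $N\to\infty$ at fixed $x$ and $\kappa$. This requires a bound on $G$ that is uniform in $N$:

$$
\ln\langle e^{\lambda G}\rangle\le\lambda\left(x^{-1}+\sqrt\kappa+\lambda/4\right),\qquad\lambda>0 . \tag{16}
$$

To derive it, put $Y=\lambda^{-1}\ln\langle e^{\lambda G}\rangle$ and $\bar G=\langle Ge^{\lambda G}\rangle/\langle e^{\lambda G}\rangle$. Convexity in $\lambda$ gives $\bar G\ge Y$, and Eq. (7) gives $dY/dx\le\kappa+\lambda\bar G/4-\bar G^2$. Whenever $Y$ exceeds $Y_0=\sqrt\kappa+\lambda/4$, the right-hand side is at most $-(Y-Y_0)^2$. Therefore $Y\le Y_0+1/x$.

Since $h_q\le G^q$, the variables $\Omega$, $G$, $\tau_1$, $h_q$, $\mathcal T_n$, and $\mathcal T_{mn}$ have moments bounded uniformly in $N$. Every sequence $N\to\infty$ thus has a subsequence along which they converge jointly, in distribution and with all moments. By the thick-waveguide limit we mean any such limit. We do not prove that it is unique; every statement below holds for each of them.

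The bounds (13), (15), and (16) carry over to the limit, and Eq. (5) becomes $\langle\mathcal T_n^q\rangle=q!\langle h_q\rangle$, with or without the weight. Moreover, $N$ times the squared modulus of a component of a random unit vector tends to an exponential variable of unit mean. The averages over $u$ and $v$ therefore have two consequences. First, $\mathcal T_{mn}$ is distributed as $\mathcal T_n$ times an independent exponential variable. Second, ${\rm Prob}(\mathcal T_n>y)\ge\langle e^{-y/\tau_1}\rangle$, as one sees by keeping only the contribution of $\tau_1$ to $T_n$.

The scalar process becomes linear in this limit. The variables $\chi=e^S/N$ and $\eta=p\chi$ obey

$$
d\chi=\eta\,dx,\qquad d\eta=(\kappa\chi-2\epsilon\eta)\,dx+\sqrt{2\eta(\eta+2\epsilon\chi)}\,dB,
$$

and their initial values tend to $0$ and $1$. The coefficients have uniformly linear growth and converge locally uniformly as $\epsilon\to0$. The limiting equation $d\eta=\kappa\chi\,dx+\sqrt2\,\eta\,dB$ has a unique solution. The solutions therefore converge in distribution [14], with bounded moments.

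Equivalently, for a continuous path $w$ with $w(0)=0$, let $\chi[w]$ be the value at $z=x$ of the solution of

$$
(e^{-w}\chi')'=\kappa e^{-w}\chi,\qquad\chi(0)=0,\quad\chi'(0)=1 . \tag{17}
$$

Then Eq. (9) becomes

$$
\langle\varphi(\mathcal T_n)\rangle_*=\frac{\sqrt\kappa}{\sinh(x\sqrt\kappa)}\,\mathsf E\left[\chi\,\varphi(1/\chi)\right],\qquad 
\chi=\chi[w],\quad w=\sqrt2\,B(z)-z . \tag{18}
$$

Equation (17) is the classical diffusion equation with absorption, in a tube of cross section $e^{-w}$. Interference enters only by making this cross section a geometric Brownian motion.

We can now state the tails. *In the thick-waveguide limit, for fixed $x>0$ and $\kappa>0$, as $y\to\infty$ and $\delta\to0$,*

$$
\ln{\rm Prob}(\mathcal T_n>y)=-y-c\,y^{2/3}+O(y^{1/3}\ln y), \tag{19a}
$$

$$
\ln{\rm Prob}(\mathcal T_{mn}>y)=-2\sqrt y-c\,y^{1/3}+O(y^{1/6}\ln y), \tag{19b}
$$

$$
\ln{\rm Prob}(\tau_1>1-\delta)=-\frac{\xi L^3}{4\xi_a^4\,\delta^2}\,[1+o(1)], \tag{19c}
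$$

*where $c=3x(\kappa/4)^{2/3}=3L\xi^{1/3}(2\xi_a)^{-4/3}$.* Here and in the proof the error terms may depend on $x$ and $\kappa$.

Equation (19c) explains the other two. Nearly perfect transmission has positive probability at any fixed $\xi/\xi_a$, so the edge $\tau_{\max}$ of Ref. [9] does not set the ultimate decay rate. But this probability vanishes faster than any power of $\delta$, which removes the power laws from Eq. (2).

The main step is to prove that, with $\zeta=(\kappa q/4)^{1/3}$ and $q\to\infty$,

$$
\ln\mathsf E\,\chi^{-q}=q\ln q-q-3x\zeta^2+O(\zeta). \tag{20}
$$

For the lower bound, shift $w$ by a non-random path $w_0$. The shifted variable obeys $d\eta=(\kappa\chi+w_0'\eta)\,dz+\sqrt2\,\eta\,dB$, so that $\mathsf E\,\chi[w+w_0]=\chi[w_0]$. The Cameron-Martin formula and two applications of Jensen's inequality give

$$
\ln\mathsf E\,\chi^{-q}\ge-q\ln\chi[w_0]-\tfrac14\int_0^xw_0'^2\,dz . \tag{21}
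$$

We specify $w_0$ through the corresponding solution of Eq. (17), using $w_0'=(\chi''-\kappa\chi)/\chi'$. Take $\chi(z)=z/(1+qz)$ up to the point $z_0$ where $\kappa z_0(1+qz_0)=2\zeta$. For large $q$ one has $z_0<x$. Beyond $z_0$, keep $\chi'/\chi$ at its value $\kappa/(2\zeta)=2\zeta^2/q$. Then $q\ln\chi[w_0]\le-q\ln q+2x\zeta^2$.

For $z<z_0$,

$$
\tfrac14w_0'^2=\left[\frac{q}{1+qz}+\frac{\kappa z(1+qz)}2\right]^2\le\frac{q^2}{(1+qz)^2}+\kappa qz+\zeta^2 .
$$

For $z>z_0$ and large $q$, $\frac14w_0'^2=[\zeta-\kappa/(4\zeta)]^2\le\zeta^2$. The integral of $\frac14w_0'^2$ is thus at most $q+\zeta+x\zeta^2$. Substitution into Eq. (21) gives the lower bound in Eq. (20).

For the upper bound we estimate $\ln\chi$ from below by a Gaussian variable. Let $\rho(z)$ be a non-random function that decreases from $\rho(0)=1$ to $\rho(x)=0$. The quantity

$$
\rho\ln\frac\eta\rho+(1-\rho)\ln\frac{\chi}{1-\rho}
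$$

starts at $0$ and ends at $\ln\chi[w]$. With $p=\eta/\chi$ one has $d\ln\eta=dw+(\kappa/p)\,dz$ and $d\ln\chi=p\,dz$. Hence

$$
\ln\chi[w]=\int_0^x\rho\,dw+\int_0^x\left[\frac{\kappa\rho}p+(1-\rho)p+\rho'\ln\frac{(1-\rho)p}{\rho}\right]dz . \tag{22}
$$

Where $\rho'=0$ the bracket is at least $2\sqrt{\kappa\rho(1-\rho)}$. Where $\rho'<0$ it is at least $|\rho'|[1+\ln(\rho/|\rho'|)]$, as one finds by dropping the first term and minimizing over $p$.

We let $\rho=1/(1+qz)$ until it reaches $\zeta/q$, keep it constant until $z=x-1/\zeta$, and then let it fall linearly to zero. After multiplication by $q$, the three intervals contribute to the last integral in Eq. (22) at least

$$
2q-q\ln q-2\zeta+\zeta\ln\zeta,\qquad 4x\zeta^2-O(\zeta),\qquad-\zeta\ln\zeta,
$$

respectively. The Gaussian term gives

$$
\ln\mathsf E\exp\left(-q\int_0^x\rho\,dw\right)=\int_0^x(q^2\rho^2+q\rho)\,dz\le q+x\zeta^2+O(\zeta).
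$$

Together these estimates give the upper bound in Eq. (20). By Eq. (18) and Stirling's formula, it follows that $\ln\langle h_q\rangle_*=-cq^{2/3}+O(q^{1/3})$.

To remove the weight we pass through the largest eigenvalue. For either average and large $q$,

$$
\langle\tau_1^q\rangle\le\langle h_q\rangle\le e^{O(q^{1/3}\ln q)}\langle\tau_1^q\rangle+e^{-2cq^{2/3}} . \tag{23}
$$

The first inequality is clear. For the second, put $\bar\tau=\max(\tau_1,\frac12)$ and use $h_q\le s^{-q}\prod_k(1-s\tau_k)^{-1}$ at $s=(1-1/q)/\bar\tau$. Convexity gives $-\ln(1-s\tau_k)\le(\tau_k/\bar\tau)\ln q$. Hence $h_q\le4\bar\tau^qq^{2G}$ for $q\ge2$.

Samples with $G\le kq^{1/3}$ thus contribute at most $4q^{2kq^{1/3}}(\langle\tau_1^q\rangle+2^{-q})$ to $\langle h_q\rangle$. By Eqs. (15) and (16) and the Cauchy-Schwarz inequality, both averages of $e^{\lambda G}$ are at most $e^{k_0(1+\lambda^2)}$ for some constant $k_0$. Taking $\lambda=q^{1/3}+2\ln q$ shows that the remaining samples contribute at most $e^{-(k-2k_0)q^{2/3}}$ for large $q$. Any $k>2k_0+2c$ gives Eq. (23).

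The weighted form of Eq. (23) determines $\ln\langle\tau_1^q\rangle_*$ to within $O(q^{1/3}\ln q)$. By Eq. (13) with $\varphi=\tau_1^q$, removing the weight changes this logarithm by $O(q^{1/3})$. Using Eq. (23) once more, without the weight, we arrive at

$$
\ln\langle\tau_1^q\rangle=-cq^{2/3}+O(q^{1/3}\ln q),\qquad 
\ln\langle h_q\rangle=-cq^{2/3}+O(q^{1/3}\ln q). \tag{24}
$$

The upper bounds in Eqs. (19a) and (19b) follow from Markov's inequality. One applies it to $\langle\mathcal T_n^q\rangle=q!\langle h_q\rangle$ with $q=\lfloor y\rfloor$, and to $\langle\mathcal T_{mn}^q\rangle=(q!)^2\langle h_q\rangle$ with $q=\lfloor\sqrt y\rfloor$.

For the lower bound in Eq. (19a), take $\delta=2cy^{-1/3}$ and $q=\lceil y/(1-\delta)\rceil$. If $\tau_1\ge1-\delta$, then $y(1/\tau_1-1)\le-q\ln\tau_1$. Therefore

$$
{\rm Prob}(\mathcal T_n>y)\ge\langle e^{-y/\tau_1}\rangle\ge e^{-y}\left[\langle\tau_1^q\rangle-(1-\delta)^q\right].
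$$

The last term in the bracket is at most $e^{-2cy^{2/3}}$, and $q^{2/3}=y^{2/3}+O(y^{1/3})$. With Eq. (24) this proves Eq. (19a). The lower bound in Eq. (19b) follows from ${\rm Prob}(\mathcal T_{mn}>y)\ge e^{-\sqrt y}\,{\rm Prob}(\mathcal T_n>\sqrt y)$.

For Eq. (19c) we use de Bruijn's Tauberian theorem [15]. For a variable $Y\ge0$ it states that $-\ln\langle e^{-qY}\rangle\sim cq^{2/3}$ as $q\to\infty$ if and only if $-\ln{\rm Prob}(Y\le\delta)\sim4c^3/(27\delta^2)$ as $\delta\to0$. By monotonicity, integer $q$ suffice. Taking $Y=-\ln\tau_1$ completes the proof, since $4c^3/27=\kappa^2x^3/4$.

We turn to the diffusive regime, where Eq. (18) describes both bright and dark samples. *Take the thick-waveguide limit, and then let $x=L/\xi\to0$ at fixed $\alpha=L/\xi_a\ge0$. The variable $y=x\mathcal T_n$ obeys a large-deviation principle on $(0,\infty)$, with probabilities of order $e^{-I(y)/x}$, where*

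$$
I(y)=\min\ \mu^2\int_0^1\frac{\rho^2\,d\rho}{\sqrt\Delta},\qquad 
J=b+\mu\rho^2,\quad\Delta=J^2-4\alpha^2\rho(1-\rho). \tag{25}
$$

*The minimum is over the real pairs $(b,\mu)$ for which $J$ and $\Delta$ are positive on $0\le\rho\le1$ and*

$$
\int_0^1\frac{d\rho}{\sqrt\Delta}=1,\qquad 
\ln y=\ln(b+\mu)-\int_0^1\frac{2\alpha^2\rho\,d\rho}{(J+\sqrt\Delta)\sqrt\Delta} . \tag{26}
$$

To derive this, rescale Eq. (17) to the unit interval. Then $\kappa$ is replaced by $\alpha^2$, the path is $w=\sqrt{2x}\,B(z)-xz$, and $y=1/\chi[w]$. Schilder's theorem [16] gives a large-deviation principle for $w$ in the uniform norm, with rate function $\frac14\int w'^2dz$. Since $\chi[w]$ is continuous in this norm, the contraction principle gives

$$
I(y)=\min\left\{\tfrac14\int_0^1w'^2\,dz:\ \chi[w]=1/y\right\}. \tag{27}
$$

Linear paths $w$ already realize every $y>0$, and the minimum is attained because the rate function has compact level sets.

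The factor $\chi$ in Eq. (18) does not change $I$. For the lower bound this holds because $\chi=1/y$ is locally bounded away from zero. For the upper bound it follows from Hölder's inequality, since all moments of $\chi$ stay bounded as $x\to0$. Equation (13) then removes the weight $\Omega$.

It remains to solve the variational problem (27). With $\eta=\chi'$, introduce the adjoint solution

$$
f'=-g-w'f,\qquad g'=-\alpha^2f,\qquad f(1)=0,\quad g(1)=y .
$$

Then $f\eta+g\chi=1$. The derivative of $\ln\chi[w]$ with respect to $w'(z)$ is $\rho=f\eta$. This function equals $1$ at $z=0$, equals $0$ at $z=1$, and lies strictly between these values elsewhere. A minimizer therefore satisfies $w'=-2\mu\rho$, with $\mu$ a Lagrange multiplier. Define $J=g\eta+\alpha^2f\chi>0$. Differentiation gives

$$
\rho'=\alpha^2f\chi-g\eta,\qquad J'=-w'\rho',\qquad\rho''=-w'J-2\alpha^2(1-2\rho).
$$

Hence $J=b+\mu\rho^2$ for a constant $b$, and $\rho'^2=\Delta$, $\rho''=\frac12\,d\Delta/d\rho$.

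The derivative $\rho'$ is negative at both ends. If it vanished in between, $\rho$ would be symmetric about that point, which is incompatible with the values just listed. Thus $\rho'=-\sqrt\Delta<0$ throughout. This gives the first condition in Eq. (26) and the integral in Eq. (25).

Conversely, take any pair with $J,\Delta>0$ that satisfies this condition. Define $\rho$ and $w$ by $\rho'=-\sqrt\Delta$, $\rho(0)=1$, and $w'=-2\mu\rho$. The function $p=(J+\sqrt\Delta)/[2(1-\rho)]$ is a root of $(1-\rho)p^2-Jp+\alpha^2\rho=0$. Differentiating this relation gives $p'=\alpha^2-p^2+w'p$. Since $1/p$ vanishes at $z=0$, we conclude that $p=\chi'/\chi$. It follows that

$$
\frac{d}{dz}\ln\frac{\chi}{1-\rho}=\frac{2\alpha^2\rho}{J+\sqrt\Delta},\qquad 
\lim_{z\to0}\frac{\chi}{1-\rho}=\frac1{b+\mu}.
$$

Integration gives the second condition in Eq. (26), and completes the proof.

As a check, set $\alpha=0$. Equation (26) is solved by $b=\phi\cot\phi$ and $\mu=\phi\tan\phi$, with $\phi$ imaginary for $y<1$. Then $y=2\phi/\sin2\phi$ and $I=\phi\tan\phi-\phi^2$. This is the Legendre transform, at $s=-\sin^2\phi$, of the function ${\rm asinh}^2\sqrt s$ of Refs. [2,3].

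In conclusion, we have bounded the distribution of the plane-wave transmittance of an absorbing waveguide without time-reversal symmetry, for any number of modes, by means of one scalar diffusion process. In the thick-waveguide limit the exponential tails of Ref. [4] persist at every fixed ratio $\xi/\xi_a$. Their power-law prefactors are replaced, however weak the absorption, by stretched exponentials with an explicit coefficient. In the diffusive regime the method gives the large-deviation function through the whole crossover from weak to strong absorption. The bounds do not determine the center of the distribution when $V\gg1$, and the case of unbroken time-reversal symmetry is not covered here.

---

[1] M. E. Gertsenshtein and V. B. Vasil'ev, Theor. Probab. Appl. **4**, 391 (1959).

[2] Th. M. Nieuwenhuizen and M. C. W. van Rossum, Phys. Rev. Lett. **74**, 2674 (1995).

[3] E. Kogan and M. Kaveh, Phys. Rev. B **52**, R3813 (1995).

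[4] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **53**, R1344 (1996); cond-mat/9509042.

[5] M. Stoytchev and A. Z. Genack, Phys. Rev. Lett. **79**, 309 (1997).

[6] R. Rammal and B. Douçot, J. Phys. (France) **48**, 509 (1987); V. Freilikher, M. Pustilnik, and I. Yurkevich, Phys. Rev. Lett. **73**, 810 (1994).

[7] C. W. J. Beenakker, J. C. J. Paasschens, and P. W. Brouwer, Phys. Rev. Lett. **76**, 1368 (1996).

[8] T. Sh. Misirpashaev, J. C. J. Paasschens, and C. W. J. Beenakker, Physica A **236**, 189 (1997); cond-mat/9607118.

[9] P. W. Brouwer, Phys. Rev. B **57**, 10526 (1998); cond-mat/9711113.

[10] D. Gaspard and A. Goetschy, "Radiant field theory: A transport approach to shaped wave transmission through disordered media," Phys. Rev. Lett. (2025).

[11] B. Rejaei, Phys. Rev. B **53**, R13235 (1996); P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996).

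[12] A. Comtet, C. Monthus, and M. Yor, J. Appl. Probab. **35**, 255 (1998).

[13] B. A. Muzykantskii and D. E. Khmelnitskii, Phys. Rev. B **51**, 5480 (1995).

[14] D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes* (Springer, 1979), Chaps. 8 and 11.

[15] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987), Theorem 4.12.9.

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998), Theorems 4.2.1 and 5.2.3.
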